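\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nmix}{N_{\mathrm{mix}}}
\newcommand{\Nodd}{N_{\mathrm{odd}}}

\title{Stronger Inapproximability for Nash Social Welfare\\ under Two-Sided Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-sided Nash welfare problem, workers are assigned to firms with additive valuations so as to maximize the geometric mean of the utilities on both sides. Jain and Vaish proved that the problem is NP-hard for capacity $2$, valuations in $\{0,1,2\}$, and degrees at most $3$. The largest inapproximability factor known so far is $1.0000759$, due to Gokhale et al. We show that approximation within $2^{1/86}>1.008$ is NP-hard, even with capacity $2$ and valuations bounded by a constant. Under all three restrictions of Jain and Vaish, we prove NP-hardness for every factor below $(4/3)^{1/239}>1.0012$, and this bound also holds without capacities. Finally, we classify the problem by its set of allowed values. For any common capacity of at least $2$, it is solvable in polynomial time if at most one positive value is allowed, and APX-hard otherwise.
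\end{abstract}

\section{Introduction}

When workers are placed at firms, or students at schools, both sides care about the outcome. A planner who wants to treat them evenly can maximize the \emph{Nash social welfare}, the geometric mean of all utilities. This objective does not depend on the scale in which an agent reports values, and it heavily penalizes leaving anyone with very little.

Jain and Vaish~\cite{JV} began the computational study of this objective for many-to-one matchings. Their main theorem says that finding an optimal matching is NP-hard for capacity $2$, valuations in $\{0,1,2\}$, and degrees at most $3$. Gokhale, Sagar, Vaish, Viswanathan, and Yadav~\cite{GSVVY} then gave a $1.33$-approximation algorithm and proved that approximation within $1.0000759$ is NP-hard. To our knowledge, the latter is the best lower bound to date.

Strong lower bounds are harder to obtain here than in fair division, because the workers also count in the mean. With $n$ firms and $m$ workers, a gap of $\alpha$ in the geometric mean of the firms shrinks to $\alpha^{n/(n+m)}$. A good reduction must therefore create a large loss per firm while using very few workers per firm. We give such reductions.

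\subsection{Summary of Contributions}

Table~\ref{tab:results} lists our results. All reductions are deterministic.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Capacities & Valuations & Degrees & Complexity & Ref.\\
\midrule
$2$ & $\{0,1,2\}$ & $\le3$ & NP-hard & \cite{JV}\\
None & $\{0,1,2\}$ & --- & Hard below $1.0000759$ & \cite{GSVVY}\\
\midrule
$2$ & Four constants & Constant & Hard within $1.008$ & Thm.~\ref{thm:main}\\
Any $\ge2$, or none & $\{0,1,2\}$ & $\le3$ & Hard within $1.0012$ & Thm.~\ref{thm:ternary}\\
Any $\ge2$, or none & Symmetric $\{0,p,q\}$ & Firms $3$, workers $2$ & APX-hard & Thm.~\ref{thm:two}\\
Any $\ge2$, or none & $\{p,q\}$ & --- & APX-hard & Thm.~\ref{thm:two}\\
--- & One positive value per firm & --- & Poly time & Thm.~\ref{thm:easy}\\
--- & --- & Firms $\le2$ & Poly time & Thm.~\ref{thm:easy}\\
\bottomrule
\end{tabular}
\caption{Earlier results (top) and ours (bottom). Here $0<p<q$ are any fixed integers, and a dash means that no restriction is claimed.}
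\label{tab:results}
\end{table}

\paragraph{Hardness Results.}
Our main result, Theorem~\ref{thm:main}, is NP-hardness of approximation within $2^{1/86}>1.008$ when all capacities are $2$. The excess over $1$ is more than $100$ times that of the previous bound. The proof has two new ingredients. First, a single firm of capacity $2$ acts as a switch with two inputs and two outputs, so that a Boolean variable can be copied cheaply by a network of switches. Second, we analyze the networks together with the equations they feed, which lets us use only eight layers of switches.

Theorem~\ref{thm:main} relies on capacities and on large constant valuations. Theorem~\ref{thm:ternary} needs neither. It gives every factor below $(4/3)^{1/239}>1.0012$ in exactly the class of~\cite{JV}, and also in the uncapacitated class of~\cite{GSVVY}.

\paragraph{Restricted Domains.}
In Section~\ref{sec:restricted}, we determine how far the restrictions on capacities, values, and degrees in~\cite{JV} can be tightened. With capacity at least $2$, any two positive values make the problem APX-hard, even if zero is not allowed. If zero is allowed, workers of degree $2$ and firms of degree $3$ suffice. Lowering any one of these parameters gives a polynomial-time problem (Corollary~\ref{cor:dichotomy}). Our algorithm covers asymmetric binary valuations, a case left open in~\cite{JV}.

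\subsection{Related Work}

For one-sided preferences and additive valuations, Lee~\cite{Lee} proved APX-hardness, and Garg, Hoefer, and Mehlhorn~\cite{GHM} obtained every factor below $\sqrt{8/7}$. Viswanathan~\cite{Vis} raised this to $(81/65)^{1/3}$ by a reduction from Unique Games. The last two reductions use many items per agent, so their factors do not carry over to our model. The one-sided problem with values $\{1,2\}$ is solvable in polynomial time~\cite{Akrami}, in contrast to Theorem~\ref{thm:two}. Pagano and Schlenga~\cite{PS} give an objective-preserving reduction from the uncapacitated two-sided problem to Nash welfare in additively separable hedonic games. Theorem~\ref{thm:ternary} therefore also improves their factor of $1.0000759$.

We borrow several ideas. A firm that takes either one heavy worker or two light ones is the basic gadget of~\cite{JV}. Encoding a variable by two agents who share a large item goes back to~\cite{CG,GHM}. Copying variables with \emph{amplifier} graphs follows Berman and Karpinski~\cite{BK99,BK01}. From Karpinski, Lampis, and Schmied~\cite{KLS} we take the amplifier used in Theorem~\ref{thm:ternary} and the device of writing each equation in four equivalent ways. Our counting argument is in the style of Bollob\'as~\cite{Bol}, and rounding inconsistent copies of a variable at random appears in Trevisan's degree reduction~\cite{Tre}.

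\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem instance.}
There are $n$ firms and $m$ workers. Worker $w$ has a value $v_{w,f}$ for firm $f$, and $f$ has a value $v_{f,w}$ for $w$. All values are nonnegative integers. They are \emph{symmetric} if $v_{w,f}=v_{f,w}$ for all pairs. A worker and a firm are \emph{adjacent} if one of them values the other positively, and the \emph{degree} of an agent is its number of neighbors. Firm $f$ has a capacity $c_f\ge1$, where $c_f=\infty$ means no constraint.

\paragraph{Matchings and welfare.}
A \emph{matching} $\mu$ gives the firms disjoint sets of workers with $|\mu(f)|\le c_f$. The utility of $f$ is $v_f(\mu(f))$, where $v_f(S)=\sum_{w\in S}v_{f,w}$. The utility of a worker is its value for its firm, or $0$ if it is unmatched. The \emph{Nash product} is the product of all $n+m$ utilities, and the \emph{Nash welfare} is its $(n+m)$-th root. A matching is \emph{positive} if its Nash product is positive. In that case, the Nash product equals $\prod_f\W_f(\mu(f))$, where
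\[
\W_f(S)=v_f(S)\prod_{w\in S}v_{w,f}
\]
is the \emph{contribution} of $f$.

\paragraph{Approximation.}
For $\alpha\ge1$, approximating within $\alpha$ means finding a matching whose Nash welfare is at least $1/\alpha$ times the optimum. We say \emph{APX-hard} when this is NP-hard for some constant $\alpha>1$.

\paragraph{Linear equations.}
We use H\aa stad's theorem in its bounded-occurrence form.

\begin{proposition}[{\cite{Has}; see \cite[Theorem 2]{KLS}}]\label{prop:hastad}
For every $\eps\in(0,1/4)$ there is a constant $D$ with the following property. Consider systems of equations $\ell_1\oplus\ell_2\oplus\ell_3=0$, each on literals of three distinct Boolean variables, in which every variable occurs at most $D$ times. It is NP-hard to distinguish systems in which some assignment violates at most an $\eps$ fraction of the equations (YES) from those in which every assignment violates at least a $\frac12-\eps$ fraction (NO).
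\end{proposition}

\paragraph{Tests and quartets.}
Negating two literals of an equation gives an equivalent equation. A \emph{quartet} of an equation $e$ consists of four \emph{tests}: $e$ itself and its three variants of this kind. We replace each equation by $r$ quartets, for a large constant $r$, and write $T$ for the total number of tests. If a variable $x$ occurs in $d_x$ equations, then it has $k_x=2rd_x$ positive and $k_x$ negative occurrences in the tests. Thus $\sum_xk_x=3T/2$. Under any assignment, the numbers of true literals in the four tests of a quartet are, in some order,
\begin{equation}\label{eq:quartet}
(0,2,2,2)\ \text{ if $e$ is satisfied},\qquad (1,1,1,3)\ \text{ if $e$ is violated}.
\end{equation}

Complete proofs of the results that are only sketched below appear in the appendix.

\section{Hardness Results}\label{sec:hardness}

With unit capacities, the problem is a weighted matching problem~\cite{JV}. Our main theorem shows that one more seat per firm forces a loss of about $0.8\%$, unless $\mathrm P=\mathrm{NP}$.

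\begin{theorem}[\textbf{Inapproximability for capacity two}]\label{thm:main}
It is NP-hard to approximate the maximum Nash welfare within $2^{1/86}>1.008$. This holds even when every firm has capacity $2$, $m=2n$, all valuations lie in a fixed set of four integers, and all degrees are bounded by a constant.
\end{theorem}

\begin{proof}[Proof sketch]
When $m=2n$, a positive matching gives each firm exactly two workers. Think of a worker as a wire between two firms, carrying $1$ if the worker goes to the head and $0$ if it goes to the tail. A firm with two incoming and two outgoing wires then conserves the number of ones. We choose the valuations so that the firm loses a factor of almost $\sqrt2$ if its incoming wires disagree. Each variable becomes a network of such switches, whose inputs and outputs are its occurrences. Each test becomes one firm, and each failed test also costs a factor of almost $\sqrt2$.

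The usual amplifier argument would charge each minority occurrence of a variable to its own lossy switch. We use that argument only when at most a fifth of the occurrences are in the minority. Every other variable is rounded at random, with a fixed bias towards its majority value. An entropy bound shows that the lossy switches pay for more than $97.7\%$ of the rounding error. In a NO instance, there are thus nearly $T/2$ losses of $\sqrt2$, spread over $21T$ agents.
\end{proof}

Our second result keeps every restriction of the theorem of Jain and Vaish.

\begin{theorem}[\textbf{Inapproximability for ternary valuations}]\label{thm:ternary}
Fix $c\in\{2,3,\dots\}\cup\{\infty\}$. It is NP-hard to approximate the maximum Nash welfare within any constant factor below $(4/3)^{1/239}>1.0012$. This holds for instances with common capacity $c$, valuations in $\{0,1,2\}$, and maximum degree $3$.
\end{theorem}

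\begin{proof}[Proof sketch]
A switch has degree $4$, so we copy variables with an amplifier graph instead. Each vertex becomes two firms that share a heavy worker, and each edge becomes a light worker. Each test is implemented by three firms of degree $3$. After we put suitable prices on the workers, every disagreeing edge and every failed test is seen to cost a factor of at least $\sqrt{4/3}$. A NO instance has nearly $T/2$ such losses and $239T/4$ agents.
\end{proof}

\section{Restricted Domains}\label{sec:restricted}

If we do not ask for a good constant, hardness survives in smaller classes.

\begin{theorem}[\textbf{Two positive values suffice}]\label{thm:two}
Fix integers $0<p<q$ and a common capacity $c\in\{2,3,\dots\}\cup\{\infty\}$. Maximizing Nash welfare is APX-hard in each of the following cases:
\begin{enumerate}
\item[(a)] the valuations are symmetric and lie in $\{0,p,q\}$, every firm has degree $3$, and every worker has degree $2$;
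\item[(b)] all valuations lie in $\{p,q\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We reduce from Max-Cut in $4$-regular graphs, with two firms and a heavy worker for each vertex and a light worker for each edge. In both cases, the optimal Nash product is a known quantity times $\left(\frac{p+q}{2q}\right)^{U/2}$, where $U$ is the minimum number of uncut edges.
\end{proof}

The next theorem gives the other side of the boundary. It extends the matching and flow formulations of~\cite{JV,GSVVY,DS}.

\begin{theorem}[\textbf{Tractable firms}]\label{thm:easy}
Suppose that each firm has capacity $1$, or has the same value for all workers it values positively, or values at most two workers positively. Then an optimal matching can be computed in polynomial time, for arbitrary valuations of the workers.
\end{theorem}

\begin{proof}
Give firm $f$ the seats $1,\dots,\min\{c_f,m\}$. Worker $w$ has weight $v_{f,w}$ in seat $1$. In a seat $j\ge2$, its weight is $1$ if $v_{f,w}=0$. If $v_{f,w}>0$, its weight there is
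\begin{itemize}
\item $j/(j-1)$, if all positive values of $f$ are equal;
\item $(v_{f,w}+v_{f,w'})/v_{f,w'}$ otherwise, where $w'$ is the only other worker that $f$ values positively.
\end{itemize}
Let $S$ be a nonempty set of at most $c_f$ workers. We claim that, among the seatings of $S$ that fill seat $1$, the largest product of weights is $v_f(S)$. The product is zero unless seat $1$ holds a positively valued worker, which settles the case $v_f(S)=0$. The case $c_f=1$ is immediate. If all positive values equal $a$ and $S$ contains $t\ge1$ such workers, it is best to put them in the first $t$ seats. This gives $a\prod_{j=2}^t\frac{j}{j-1}=at$. In the remaining case, the product is $v_{f,w}+v_{f,w'}$ if both valued workers are in $S$, and otherwise it is the value of the one that is.

Now multiply the weight of $w$ in each seat of $f$ by $v_{w,f}$, and delete the pairs of weight zero. By the claim, the optimal Nash product is the largest product of weights of a one-to-one matching that covers all workers and all first seats. If there is no such matching, the optimum is zero. Adding dummy workers of weight $1$ for the later seats turns this into a maximum-weight perfect matching problem on the logarithms of the weights. The successive shortest path algorithm solves it by comparing signed sums of polynomially many logarithms. These comparisons can be made exactly by comparing products of rationals.
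\end{proof}

\begin{corollary}[\textbf{Dichotomy}]\label{cor:dichotomy}
Fix a finite set $V$ of nonnegative integers and $c\in\{1,2,\dots\}\cup\{\infty\}$. Consider the instances with valuations in $V$ and common capacity $c$.
\begin{enumerate}
\item The problem is APX-hard if $c\ge2$ and $V$ has at least two positive elements. Otherwise, it is solvable in polynomial time.
\item Suppose that $0\in V$ and that the degrees of firms and workers are at most $\Delta_F$ and $\Delta_W$. The problem is APX-hard if $c\ge2$, $V$ has at least two positive elements, $\Delta_F\ge3$, and $\Delta_W\ge2$. Otherwise, it is solvable in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\Delta_W\le1$, there is at most one candidate for a positive matching. All other cases follow from Theorems~\ref{thm:two} and~\ref{thm:easy}.
\end{proof}

\section{Concluding Remarks}

We have raised the inapproximability factor of two-sided Nash welfare to $1.008$ with capacity $2$, and to $1.0012$ for ternary instances of degree at most $3$. We have also located the values, capacities, and degrees at which hardness begins.

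The exact approximation threshold remains open, and we do not expect either constant to be optimal. The proof of Theorem~\ref{thm:main} needs every seat to be filled, so it would be interesting to obtain a comparable factor without capacities. Better algorithms for capacity $2$ are another natural target.

\appendix
\section{Omitted Proofs from Section~\ref{sec:hardness}}

We first prove three lemmas on switching networks and rounding, and then Theorems~\ref{thm:main} and~\ref{thm:ternary}.

\subsection{Switching Networks}

Let $H(y)=-y\ln y-(1-y)\ln(1-y)$. We use the standard facts
\begin{equation}\label{eq:entropy}
\frac{e^{kH(j/k)}}{k+1}\le\binom kj\le e^{kH(j/k)},\qquad
\max_{y\in[0,1]}\bigl(H(y)+ty\bigr)=\ln(1+e^t).
\end{equation}

Let $k=2rd$. A \emph{$(d,r)$-network} has $k$ inputs, $k$ outputs, and eight layers of $k/2$ \emph{switches} each. A switch has two in-ports and two out-ports. There are nine \emph{levels} of $k$ directed \emph{wires}, each given by a bijection: from the inputs to the in-ports of layer $1$, from the out-ports of layer $i$ to the in-ports of layer $i+1$ for $1\le i\le7$, and from the out-ports of layer $8$ to the outputs. Wires of the first and last levels are \emph{boundary wires}. The inputs and outputs are divided into $d$ fixed \emph{blocks}, each with $2r$ inputs and $2r$ outputs.

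A \emph{flow} gives each wire a value in $\{0,1\}$ so that, at every switch, the incoming and outgoing wires carry the same number of ones. This number is the \emph{load} of the switch, and a switch of load $1$ is \emph{mixed}. All levels carry the same number of ones. The more frequent value on a level is the \emph{majority value}, with ties broken arbitrarily, and the other is the \emph{minority value}. For a given flow, we write
\begin{itemize}
\item $Ck$ for the number of mixed switches;
\item $\beta\le1/2$ for the fraction of minority wires on each level;
\item $y_i$ for the fraction of minority wires among the $4r$ boundary wires of block $i$.
\end{itemize}
Note that $\frac1d\sum_iy_i=\beta$.

\begin{lemma}\label{lem:count}
Fix $d\ge1$ and $\eps>0$. For all sufficiently large $r$, there is a $(d,r)$-network in which every flow satisfies, for all $\lambda\in(0,1]$,
\begin{equation}\label{eq:network}
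C\ln\frac1\lambda\ \ge\ 5H(\beta)-4\ln\Bigl(1+4\lambda\sqrt{\beta(1-\beta)}\Bigr)-\frac2d\sum_{i=1}^dH(y_i)-\eps.
\end{equation}
\end{lemma}

\begin{proof}
Choose the nine bijections independently and uniformly at random. Complementing all wires maps flows to flows and preserves mixed switches, so it suffices to consider flows with minority value $1$. The \emph{type} of such a flow is $(C,y_1,\dots,y_d)$, and it determines $\beta$. There are at most $(4k+1)(4r+1)^d$ types. Fix a type, with $\beta k$ an integer, and a $\lambda$ for which~\eqref{eq:network} fails. Then $\beta>0$, since for $\beta=0$ the right-hand side is $-\eps$.

A flow labels the inputs, outputs, and ports with the values of their wires. By~\eqref{eq:entropy}, the number of labelings of the inputs and outputs that fit the type is at most
\[
\prod_{i}\binom{4r}{4ry_i}\le\exp\Bigl(k\cdot\frac2d\sum_iH(y_i)\Bigr).
\]
The ports of a switch have one labeling of load $0$, four of load $1$, and one of load $2$. The $4k$ switches have total load $8\beta k$, and $Ck$ of them are mixed. Hence, for any $z>0$, the number of labelings of all ports that fit the type is at most
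\[
\lambda^{-Ck}z^{-8\beta k}(1+4\lambda z+z^2)^{4k}.
\]
Put $s=\sqrt{\beta(1-\beta)}$ and $z=\sqrt{\beta/(1-\beta)}$. Then $1+4\lambda z+z^2=(1+4\lambda s)/(1-\beta)$, and this bound equals
\[
\exp\Bigl(k\bigl[C\ln(1/\lambda)+4H(\beta)+4\ln(1+4\lambda s)\bigr]\Bigr).
\]
A fixed labeling comes from a flow of this type only if each bijection has $\beta k$ ones on both sides and maps ones to ones. This has probability at most $\binom k{\beta k}^{-9}\le(k+1)^9e^{-9kH(\beta)}$. Multiply the three bounds. Since~\eqref{eq:network} fails, the expected number of flows of this type is at most $(k+1)^9e^{-\eps k}$. The number of types is polynomial in $r$, so a union bound proves the lemma.
\end{proof}

Set $\psi=1/\sqrt5$ and $\eta=2.43/\ln12$, so that $0.977<\eta<1$. The \emph{bias} of a flow is $a=1$ if $\beta\le1/5$, and $a=\psi$ otherwise. Define
\[
g_1(y)=2y,\qquad g_\psi(y)=\max\Bigl\{|1-\psi-2y|,\ \frac25,\ \frac{6y}5\Bigr\}.
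\]
The next two lemmas show that mixed switches pay for an $\eta$ fraction of these functions, and that these functions bound the rounding error.

\begin{lemma}\label{lem:pay}
In a network from Lemma~\ref{lem:count}, every flow of bias $a$ satisfies $C\ge\frac\eta d\sum_{i}g_a(y_i)-\eps$.
\end{lemma}

\begin{proof}
\emph{Case $\beta\le1/5$.} It suffices to show $C\ge2\beta-\eps$, and we may assume $\beta>0$. Take $\lambda=\frac18\sqrt{\beta/(1-\beta)}\le\frac1{16}$. Since $H$ is concave, $\frac1d\sum_iH(y_i)\le H(\beta)$. Thus~\eqref{eq:network} gives $(C-2\beta)\ln(1/\lambda)\ge\varphi(\beta)-\eps$, where
\[
\varphi(\beta)=3H(\beta)-4\ln\Bigl(1+\frac\beta2\Bigr)-\beta\ln\frac{64(1-\beta)}\beta.
\]
On $(0,1/5]$ we have
\[
\varphi''(\beta)=-\frac3{\beta(1-\beta)}+\frac4{(2+\beta)^2}+\frac1{\beta(1-\beta)^2}\le-\frac1{\beta(1-\beta)}+1<0.
\]
Moreover, $\varphi(0^+)=0$ and $\varphi(1/5)>1.5012-0.3813-1.1091>0$. Hence $\varphi\ge0$ on this interval. The claim follows because $\ln(1/\lambda)>1$.

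\emph{Case $\beta>1/5$.} Take $\lambda=1/12$. Let $s=\sqrt{\beta(1-\beta)}\in[\frac25,\frac12]$ and $A(\beta)=5H(\beta)-4\ln(1+s/3)$. Using $s'=(1-2\beta)/(2s)$ and $s''=-1/(4s^3)$, we get
\[
A''(\beta)=\frac1{s^2}\Bigl(-5+\frac1{s(3+s)}+\frac{(1-2\beta)^2}{(3+s)^2}\Bigr)<0.
\]
Since $A(1/5)>2.0013$ and $A(1/2)>2.8491$, concavity gives $A(\beta)\ge1.436+2.825\beta$ on $[\frac15,\frac12]$. By~\eqref{eq:network},
\[
C\ln12\ge\frac1d\sum_i\bigl(1.436+2.825y_i-2H(y_i)\bigr)-\eps.
\]
It remains to show that $2H(y)+2.43\,g_\psi(y)-2.825y\le1.436$ for $y\in[0,1]$. The function $g_\psi$ is the maximum of four affine functions $\gamma_0+\gamma_1y$. For each of them, by~\eqref{eq:entropy}, the maximum of the left-hand side is
\[
2.43\gamma_0+2\ln\bigl(1+e^{(2.43\gamma_1-2.825)/2}\bigr).
\]
These four numbers are as follows, and all are below $1.436$.
\[
\begin{array}{c|cccc}
(\gamma_0,\gamma_1)&(1-\psi,-2)&(\psi-1,2)&(2/5,0)&(0,6/5)\\\hline
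\text{maximum}&1.385\ldots&1.308\ldots&1.407\ldots&1.432\ldots
\end{array}
\]
Dividing by $\ln12>1$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\sigma_1,\sigma_2,\sigma_3\in\{-1,1\}$ have any joint distribution, and let $y_i=\Pr[\sigma_i=-1]$. For all $a_1,a_2,a_3\in\{1,\psi\}$,
\[
\bigl|\E[\sigma_1\sigma_2\sigma_3]-a_1a_2a_3\bigr|\le\sum_{i=1}^3g_{a_i}(y_i).
\]
\end{lemma}

\begin{proof}
If $a_i=1$, replace $\sigma_i$ by the constant $1$. This changes the expectation by at most $2y_i=g_1(y_i)$. After renumbering, it remains to show that $|\E[\sigma_1\cdots\sigma_j]-\psi^j|\le\sum_{i\le j}g_\psi(y_i)$ for $j\le3$.

The case $j=0$ is trivial. For $j=1$, the left-hand side is $|1-\psi-2y_1|$. For $j=3$, it is at most $1+\psi^3<3\cdot\frac25$. For $j=2$, we have $\E[\sigma_1\sigma_2]-\frac15\le2\cdot\frac25$. In the other direction,
\[
\Pr[\sigma_1\ne\sigma_2]\le\min\{1,y_1+y_2\}\le\tfrac25+\tfrac35(y_1+y_2),
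\]
so $\frac15-\E[\sigma_1\sigma_2]=2\Pr[\sigma_1\ne\sigma_2]-\frac45\le\frac65(y_1+y_2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a small $\eps>0$ and a large integer $R$, and put $b=\lceil R/\sqrt2\rceil$. Take a system from Proposition~\ref{prop:hastad}. Choose $r$ so that Lemma~\ref{lem:count} applies to every $d\le D$, and fix one network for each such $d$. These finitely many networks depend only on $\eps$ and are built into the reduction.

\paragraph{Construction.}
For each variable $x$, take a copy of the $(d_x,r)$-network and index its blocks by the equations containing $x$. In the block of equation $e$, pair the $2r$ outputs with the positive occurrences of $x$ in the tests of $e$, and pair the $2r$ inputs with the negative occurrences. Each test thereby owns three boundary wires.

Every switch and every test is a firm of capacity $2$. Every wire is a worker. Each quartet has two more workers, a \emph{heavy worker} and a \emph{filler}. Hence
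\[
n=4\sum_xk_x+T=7T,\qquad m=9\sum_xk_x+T/2=14T.
\]
All valuations not listed below are zero.
\begin{itemize}
\item A switch values each incoming wire at $1$ and its first outgoing wire at $R$. Its incoming wires value it at $b$, its first outgoing wire values it at $1$, and its second outgoing wire values it at $R$.
\item A test values its own three wires at $1$ and the heavy worker of its quartet at $R$.
\item The twelve boundary wires, the heavy worker, and the filler of a quartet value each of its four tests at $1$.
\end{itemize}
Thus the valuations lie in $\{0,1,b,R\}$, and all degrees are at most $14$.

\paragraph{Positive matchings.}
Since $m=2n$, a positive matching gives each firm exactly two workers. Give a wire the value $1$ if it is matched at its head and $0$ if it is matched at its tail. For a boundary wire, the four tests of its quartet together stand for its input or output end. A switch with $i$ incoming ones and $j$ outgoing ones holds $i+2-j$ workers, so $i=j$. The wire values therefore form a flow in each network.

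A switch of load $0$ contributes $R^2$, and one of load $2$ contributes $2b^2$. Both numbers lie between $R^2$ and $(R+2)^2$. A mixed switch holds one incoming and one outgoing wire. It contributes $(R+1)b$ or $Rb$, which is at most $(R+2)^2/\sqrt2$.

Evaluate each occurrence of a variable at the value of its own wire. A boundary wire is then matched to some test exactly when its literal is true. For a test, let $t$ be its number of true literals, and call it \emph{odd} if $t$ is odd. Its utility is at most $R+1$ if it holds the heavy worker, and at most $\min\{2,t\}$ otherwise. The heavy worker and the filler take two of the eight seats of a quartet, so the four values of $t$ sum to $6$. The joint contribution of the four tests is bounded as follows.
\[
\begin{array}{c|ccccc}
\text{values of }t&(0,2,2,2)&(1,1,2,2)&(0,1,2,3)&(0,0,3,3)&(1,1,1,3)\\\hline
\text{upper bound}&8(R+1)&4(R+1)&4(R+1)&0&2(R+1)
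\end{array}
\]
In every case, a quartet with $j$ odd tests contributes at most $8(R+1)2^{-j/2}$.

Put $K=R^{12T}(8R)^{T/4}$. There are $6T$ switches and $T/4$ quartets. So a positive matching with $\Nmix$ mixed switches and $\Nodd$ odd tests has Nash product at most
\begin{equation}\label{eq:upper}
K\,(1+2/R)^{13T}\,2^{-(\Nmix+\Nodd)/2}.
\end{equation}

\paragraph{YES instances.}
Take an assignment that violates at most an $\eps$ fraction of the equations, and give every wire in the network of $x$ the value of $x$. Each switch contributes at least $R^2$. We seat the remaining workers using~\eqref{eq:quartet}.

In a satisfied quartet, the three tests with $t=2$ take their own wires, and the fourth takes the heavy worker and the filler. The contribution is $8R$. In a violated quartet, the test with $t=3$ takes two of its wires. Each other test takes its own wire and one of the three workers left over, namely the third wire, the heavy worker, and the filler. The contribution is $2(R+1)\ge8R/4$. At most $\eps T/4$ quartets are violated, so the Nash product is at least $K\,2^{-\eps T/2}$.

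\paragraph{NO instances.}
Consider any positive matching. Let $a_x$ be the bias of the flow of $x$, and let $y_{x,e}$ be the minority fraction of its block for $e$. Put
\[
G=2r\sum_x\sum_{e\ni x}g_{a_x}(y_{x,e}).
\]
Multiplying Lemma~\ref{lem:pay} by $k_x=2rd_x$ and summing over $x$ gives
\begin{equation}\label{eq:mix}
\Nmix\ge\eta G-3\eps T/2.
\end{equation}

Now set each variable $x$ independently, giving it its majority value with probability $(1+a_x)/2$. Consider an equation $e$ on the variables $x_1,x_2,x_3$. Let $s_e=1$ if the majority values satisfy $e$, and $s_e=-1$ otherwise. The random assignment violates $e$ with probability
\[
p_e=\tfrac12\bigl(1-s_ea_{x_1}a_{x_2}a_{x_3}\bigr).
\]
Since the system is a NO instance, the average of $p_e$ over all equations is at least $\frac12-\eps$.

Next, choose one of the $4r$ tests of $e$ uniformly at random. Let $\sigma_i=1$ if its wire for $x_i$ carries the majority value, and $\sigma_i=-1$ otherwise. Then $\Pr[\sigma_i=-1]=y_{x_i,e}$. Each test is equivalent to $e$, so the chosen test is odd exactly when $s_e\sigma_1\sigma_2\sigma_3=-1$. By Lemma~\ref{lem:round}, the fraction of odd tests of $e$ is
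\[
\tfrac12\bigl(1-s_e\E[\sigma_1\sigma_2\sigma_3]\bigr)\ge p_e-\tfrac12\sum_{i=1}^3g_{a_{x_i}}(y_{x_i,e}).
\]
Multiplying by $4r$ and summing over $e$ gives $\Nodd\ge(\frac12-\eps)T-G$. Together with~\eqref{eq:mix} and $\eta<1$, this yields
\[
\Nmix+\Nodd\ge\Nmix+\eta\Nodd\ge(\eta-5\eps)T/2.
\]

\paragraph{The gap.}
Substitute this into~\eqref{eq:upper}. There are $21T$ agents, so the ratio between the Nash welfare bounds in the two cases is at least
\[
2^{(\eta-7\eps)/84}\,(1+2/R)^{-13/21}.
\]
Since $\eta>0.977>84/86$, the ratio exceeds $2^{1/86}$ when $\eps$ is small enough and $R$ is large enough.\qed

\subsection{Proof of Theorem~\ref{thm:ternary}}

A \emph{bi-wheel} of order $k$ consists of two disjoint cycles of length $7k$. Every seventh vertex of each cycle is a \emph{contact}. A perfect matching joins the other vertices of the first cycle to the other vertices of the second.

\begin{proposition}[{\cite[Theorem 1]{KLS}}]\label{prop:wheel}
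For all sufficiently large $k$, there is a bi-wheel of order $k$ with the following property. Under any assignment of values in $\{0,1\}$ to its vertices, the number of edges whose ends disagree is at least the smaller of the number of contacts of value $0$ and the number of contacts of value $1$.
\end{proposition}

Take a system from Proposition~\ref{prop:hastad}, and choose $r$ so that Proposition~\ref{prop:wheel} applies to all $k\ge2r$. For each variable $x$, take such a bi-wheel of the even order $k=k_x$. As before, only finitely many different graphs are needed.

Contract every second edge of both cycles, and call a resulting vertex a contact if it contains one. No two contacts are merged, so the property in Proposition~\ref{prop:wheel} is preserved. The new multigraph has $7k$ vertices and $13k$ edges. Its $2k$ contacts have degree $3$, and its other vertices have degree $4$. Add a vertex adjacent to all contacts, take an Eulerian orientation, and delete the added vertex. Then $k$ contacts have in-degree $2$ and out-degree $1$, and we pair them with the positive occurrences of $x$. The other $k$ contacts have in-degree $1$ and out-degree $2$, and we pair them with the negative occurrences. All remaining vertices have in-degree and out-degree $2$.

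\paragraph{Construction.}
The agents and their adjacencies are as follows.
\begin{itemize}
\item Each vertex $u$ has two \emph{vertex firms} $f_u^0,f_u^1$ and a \emph{heavy worker} adjacent to both.
\item Each arc $(u,u')$ has an \emph{arc worker} adjacent to $f_u^1$ and $f_{u'}^0$.
\item Each occurrence has a \emph{port worker}. If the contact of the occurrence is $u$, this worker is adjacent to $f_u^1$ for a positive occurrence and to $f_u^0$ for a negative one.
\item Each test, with port workers $w_1,w_2,w_3$, has two \emph{relay workers} $z_1,z_2$ and three firms. Its \emph{test firm} is adjacent to $z_1,z_2$. One \emph{relay firm} is adjacent to $z_1,w_1,w_2$, and the other to $z_2,w_2,w_3$.
\item Each quartet has two heavy workers and a \emph{spare firm} adjacent to both. One of these workers is also adjacent to the first two test firms of the quartet, and the other to the last two.
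\end{itemize}
Nonadjacent agents value each other at $0$. Adjacent agents value each other at $1$, with three exceptions where the value is $2$: a vertex or test firm for its heavy worker, a relay firm for its port workers, and a port worker for its vertex firm. Every degree is at most $3$. Each vertex or test firm has one heavy neighbor and exactly two others, which we call its \emph{light neighbors}. The number of agents is
\[
(21+13+2)\sum_xk_x+5T+3T/4=239T/4.
\]

\paragraph{Scores.}
Give heavy workers the price $3$, port workers the price $2\sqrt3$, and all other workers the price $\sqrt3$. Let $\nu_f$ be $3/2$ for vertex and test firms, $\sqrt3$ for relay firms, and $3$ for spare firms. The \emph{score} of a firm $f$ holding $S$ is
\[
\nu_f\,\W_f(S)\Big/\prod_{w\in S}\operatorname{price}(w).
\]
A positive matching uses every worker. Its Nash product is therefore $K'$ times the product of the scores, where $K'$ does not depend on the matching. With $\theta=\sqrt3/2$, the scores of all nonempty sets of neighbors are as follows.
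\begin{center}
\begin{tabular}{lll}
\toprule
Firm & Workers held & Score\\
\midrule
Vertex or test & The heavy one alone, or the two light ones & $1$\\
 & One light one, with or without the heavy one & $\theta$\\
 & All three & $2/3<\theta^2$\\
Relay & Any one worker & $1$\\
 & The relay worker and one port worker & $\theta$\\
 & The two port workers & $1/\sqrt3<\theta$\\
 & All three & $5/12<\theta$\\
Spare & One worker & $1$\\
 & Both workers & $2/3$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{YES instances.}
Take an assignment that violates at most an $\eps$ fraction of the equations. If $x$ has value $i$, give the heavy worker of each vertex $u$ in its graph to $f_u^i$, and let $f_u^{1-i}$ take both its light neighbors. This uses every arc worker exactly once. The port workers left over are exactly those of the true literals.

If a test has three true literals, give one of its port workers to the adjacent vertex firm. A vertex has at most one port worker, so that firm now holds two workers and has score $\theta$. Every test is left with $j\le2$ port workers, which we give to distinct relay firms. A relay firm that receives a port worker passes its relay worker to the test firm, and any other relay firm keeps its relay worker. In each quartet, give a test firm with the smallest $j$ its adjacent heavy worker, and give the other heavy worker to the spare firm.

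No firm holds more than two workers. By~\eqref{eq:quartet}, a satisfied quartet causes no score below $1$. A violated quartet causes four scores of $\theta$, at one vertex firm and three test firms. The Nash product is therefore at least $K'\theta^{\eps T}$.

\paragraph{NO instances.}
Consider any positive matching, even one that ignores the capacities. Give vertex $u$ the value $i$ if $f_u^i$ holds its heavy worker, and evaluate each occurrence at the value of its contact. Let $B$ be the number of arcs whose ends disagree plus the number of violated tests.

A \emph{defect} is a pair of a vertex firm and one of its light neighbors such that the firm holds both that neighbor and its heavy worker, or neither of them. By the table, a vertex firm with $j$ defects has score at most $\theta^j$.

If the ends of an arc disagree, then the two firms adjacent to its worker either both hold a heavy worker or both do not. In the first case, the arc worker forms a defect with the firm that holds it. In the second case, it forms a defect with the other firm.

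Now consider a violated test none of whose port workers is in a defect. Its port workers at relay firms are exactly those of its true literals, so their number is odd. If one of its relay firms holds more than one worker, that firm has score at most $\theta$. Otherwise, each relay firm holds exactly one worker, so exactly one of them holds a port worker. The test firm then holds exactly one relay worker and has score $\theta$.

Distinct arcs and tests have been charged to distinct defects or to distinct relay and test firms. All scores are at most $1$, so the Nash product is at most $K'\theta^B$.

Finally, give each variable the majority value of its contacts. Each minority contact affects only one test. By Proposition~\ref{prop:wheel}, there are at most as many minority contacts as disagreeing arcs. This assignment thus violates at most $B$ tests, so $B\ge(\frac12-\eps)T$.

\paragraph{The gap.}
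The ratio between the Nash welfare bounds in the two cases is at least
\[
\bigl(\theta^{-(1/2-2\eps)T}\bigr)^{4/(239T)}=(4/3)^{(1-4\eps)/239}.
\]
Since $\eps$ is arbitrarily small, the theorem follows.\qed

\section{Omitted Proofs from Section~\ref{sec:restricted}}

\subsection{Proof of Theorem~\ref{thm:two}}

For a graph, let $U$ denote the minimum number of uncut edges over all bipartitions, and let $N$ denote the number of vertices. Berman and Karpinski~\cite{BK99} proved that there are constants $\alpha<\alpha'$ for which it is NP-hard to distinguish $U\le\alpha N$ from $U\ge\alpha'N$ in $3$-regular graphs. Take two copies of such a graph and join the two copies of each vertex. This doubles both $N$ and $U$, because the copies can be partitioned in opposite ways. Hence the same gap is NP-hard in $4$-regular graphs.

\paragraph{Construction.}
By Petersen's theorem, the edges of a $4$-regular graph can be split in polynomial time into two $2$-factors $E_0$ and $E_1$. Each vertex $u$ gets two firms $f_u^0,f_u^1$ and a heavy worker \emph{linked} to both. Each edge $\{u,u'\}\in E_i$ gets a light worker linked to $f_u^i$ and $f_{u'}^i$. There are $2N$ firms and $3N$ workers.

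In case~(a), a linked firm and worker value each other at $q$ if the worker is heavy and at $p$ if it is light. All other values are $0$. In case~(b), a firm values its linked heavy worker at $q$, a worker values its two linked firms at $q$, and all other values are $p$.

Put $\rho=2q/(p+q)$, so that $1<\rho\le q/p$. Let $P$ be the product of the workers' utilities when each is at a linked firm, and let $K=(2pq)^NP$. We show that the optimal Nash product is $K\rho^{-U/2}$ in both cases. This gives a gap of $\rho^{(\alpha'-\alpha)/10}>1$ in Nash welfare and proves the theorem.

Given a bipartition into sides $0$ and $1$, call $f_u^i$ \emph{marked} if $u$ is on side $i$. An edge is uncut exactly when the two firms linked to its worker are both marked or both unmarked. Call its worker \emph{blocked} in the first case. Marked and unmarked firms have $2N$ links to light workers each, so the two cases occur equally often. The number of blocked workers is thus half the number of uncut edges.

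\paragraph{Lower bound.}
Take an optimal bipartition, and give each heavy worker to its marked linked firm. Orient each cycle of $E_0$ and $E_1$ cyclically. Give the worker of a cut edge to its unmarked linked firm, and the worker of an uncut edge to its linked firm at the head. Then $U/2$ marked firms have utility $p+q$, and the others have utility $q$. Each unmarked firm receives at least the worker of its incoming edge. The unmarked firms share $2N-U/2$ workers, so $U/2$ of them have utility $p$ and the others have utility $2p$. No firm holds more than two workers, and the Nash product is $K\rho^{-U/2}$.

\paragraph{Upper bound.}
Consider any positive matching, ignoring capacities. Call a worker \emph{stray} if it is not at a linked firm, which is possible only in case~(b). Let $h$ and $\ell$ be the numbers of stray heavy and stray light workers. The product of the workers' utilities is $P(p/q)^{h+\ell}$.

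Exactly $N-h$ firms hold their linked heavy worker. Let $t$ be the total number of other workers at these firms. Such a firm with $j$ other workers has utility $q+jp\le q(2/\rho)^j$. Any other firm, with $j\ge1$ workers, has utility $jp\le p\,2^{j-1}$. These $N+h$ other firms hold $2N+h-t$ workers in total. The product of the firms' utilities is therefore at most
\[
q^{N-h}(2/\rho)^t\,p^{N+h}\,2^{N-t}=(2pq)^N(p/q)^h\rho^{-t}.
\]
Since $p/q\le1/\rho$, the Nash product is at most $K\rho^{-(t+\ell+2h)}$.

Put $u$ on side $i$ if $f_u^i$ holds the heavy worker of $u$, and on an arbitrary side if that worker is stray. A blocked worker is either stray, or counted by $t$, or linked to one of the $h$ marked firms whose heavy worker is stray. Hence there are at most $t+\ell+2h$ blocked workers. There are also at least $U/2$ of them, so the Nash product is at most $K\rho^{-U/2}$.\qed

\end{document}
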